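# Composition Lower Bounds for State Space Models by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Zubić, Soldà, Sulser and Scaramuzza proved that a one-layer Structured State Space Model (SSM) needs a large state to compose two functions, and needs $\Omega(\sqrt{n\log n}/(dp))$ Chain-of-Thought (CoT) steps to iterate a function. Their proofs use an information-theoretic lemma and a communication lower bound for pointer chasing. We derive both theorems by counting, from one fact: an affine map on $\mathbb R^d$ is determined by $d+1$ of its values. The CoT bound already holds for instances that amount to a single table lookup, so pointer chasing is not needed. A separate short argument proves it when hidden states are rounded. No proof relies on an external lower bound.

## 1 Introduction

Function composition is a basic test of whether a sequence model can combine facts stated in its prompt. Peng et al. (2024) showed that a small Transformer layer fails this test, and Zubić et al. (2025) established the counterpart for SSMs. Their central result has two parts, their Theorems 1 and 2, which concern a layer of dimension $d$ and precision $p$ on a domain of size $n$. The first bounds the probability of error when $(d^2+d)p<n\log n$. The second states that iterated composition takes $\Omega(\sqrt{n\log n}/(dp))$ CoT steps.

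Each of their proofs turns the layer into a communication protocol and quotes a lower bound. The first quoted bound rests on mutual information and Fano's inequality (Peng et al., 2024), and the second on a round-by-round analysis of pointer chasing (Yehudayoff, 2020). The shortest substitute we know for the latter is the round-elimination argument of Viola (2025).

This paper removes these ingredients.

1. We observe that the answers of a layer to all questions about one table are determined by $d+1$ hidden states (Lemma 1). Counting the tables close to a list of answers gives the error bound (Theorem 1).
2. We apply the same observation once per CoT step. If $K$ steps suffice, the pigeonhole principle gives $K(d^2+d)p=\Omega(n\log n)$. The CoT bound follows by taking a square root (Theorem 2).

The square root in the original statement comes from balancing two terms of the pointer chasing bound. Here it comes from the inequality $K(d^2+d)p\le 2(Kdp)^2$.

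Both arguments treat the state recurrence as an exact identity. The original CoT proof also works for rounded arithmetic, so we cover that case separately (Theorem 3).

## 2 Background

We write $[n]=\{1,\dots,n\}$ and $[a,b]=\{a,\dots,b\}$. The set of maps $B\to C$ is $C^B$, logarithms are binary, and juxtaposition of strings means concatenation. The model and tasks are those of Zubić et al. (2025).

**Definition 1 (SSM layer).** An SSM layer of embedding dimension $d$ starts from a fixed state $\boldsymbol h_0\in\mathbb R^d$ and processes tokens $\boldsymbol x_1,\boldsymbol x_2,\ldots\in\mathbb R^m$ by the rules

$$
\boldsymbol h_t=\boldsymbol A_t\boldsymbol h_{t-1}+\boldsymbol B_t\boldsymbol x_t,
\qquad
\boldsymbol y_t=\boldsymbol C_t\boldsymbol h_t+\boldsymbol D_t\boldsymbol x_t. \tag{1}
$$

The four matrices may depend arbitrarily on the token $\boldsymbol x_t$ and the position $t$. The last output on a string $X$ is denoted $\phi(X)$. Answers are obtained from outputs by any fixed decoding rule.

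**Remark:** We use one consequence of having precision $p\ge1$: in the runs under consideration, all coordinates of hidden states lie in a fixed set of at most $2^p$ numbers. A state therefore has at most $2^{dp}$ possible values. Sections 3 and 4 use (1) exactly as written, as does the original proof of Theorem 1.

## 3 Narrow Layers Have Too Few Answers

In the *function composition problem*, the prompt states an argument $x\in A$, lists the table of $g:A\to B$, lists the table of $f:B\to C$, and asks for $f(g(x))$. Each table entry occupies one token.

**Theorem 1.** *Let $|A|=|B|=n\ge2$ and $|C|\ge n$, and suppose that $R=n\log n-(d^2+d)p\ge0$. Fix $x\in A$, and draw $f$ and $g$ independently and uniformly. Then every SSM layer of dimension $d$ and precision $p$ errs with probability at least*

$$
\frac{3R}{8n\log n}\ \ge\ \frac{R}{3n\log n}.
$$

The original statement leaves $|C|$ and the choice of $g$ implicit. Its proof takes $|C|=n$, and the lemma it quotes averages over both functions. By averaging, Theorem 1 also gives a fixed $g$ for which the bound holds with only $f$ random.

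The following lemma contains everything we need about the architecture.

**Lemma 1.** *Fix strings $u_1,\dots,u_N$ of equal length and a nonempty string $v$. As $w$ ranges over any family of strings of equal length, the list*

$$
\big(\phi(u_1wv),\dots,\phi(u_Nwv)\big)
$$

*takes at most $2^{(d^2+d)p}$ values.*

*Proof.* Let $\boldsymbol s_i\in\mathbb R^d$ be the state after $u_i$. Independently of $w$, select at most $d+1$ of these states so that every $\boldsymbol s_i$ is an affine combination of the selected ones. By (1), reading $w$ applies an affine map $T_w$ to the state, and this map is the same for all $i$. Hence the images of the selected states determine every $T_w(\boldsymbol s_i)$, and so determine the list. Each of these images is a hidden state, with at most $2^{dp}$ possible values. $\square$

There are at least $n^n$ functions $f$, so Lemma 1 already forces an error when $R>0$. To find how often errors occur, we count the functions near each list of answers.

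**Lemma 2.** *Let $|C|\ge|B|=n\ge2$ and $R\ge0$. Assign to each $f\in C^B$ a guess $\hat f$, which is a function on $B$, using at most $2^{-R}n^n$ distinct guesses. For independent uniform $f\in C^B$ and $b\in B$,*

$$
\Pr[\hat f(b)\ne f(b)]\ \ge\ \frac{3R}{8n\log n}.
$$

*Proof.* Let $\Delta$ be the number of points where $f$ and $\hat f$ differ, and put $\rho=R/(2\log n)$. At least one guess is used, so $\rho\le n/2$. Fix an integer $0\le j<\rho$.

If $\Delta\le j$, then $f$ arises from a guess by overwriting an entry $j$ times, with redundant overwrites allowed. Each overwrite can be chosen in $n|C|$ ways, so

$$
\Pr[\Delta\le j]\ \le\ \frac{2^{-R}n^n\,(n|C|)^j}{|C|^n}\ \le\ 2^{-R}n^{2j}\ =\ n^{-2(\rho-j)}\ \le\ 4^{-(\rho-j)}.
$$

The function $1-4^{-z}$ is concave and increasing, so it is at least $\frac34\min\{1,z\}$ for $z\ge0$. Therefore

$$
\mathbb E[\Delta]\ \ge\sum_{0\le j<\rho}\Pr[\Delta>j]\ \ge\ \frac34\sum_{0\le j<\rho}\min\{1,\rho-j\}\ =\ \frac34\rho .
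$$

The probability in the statement equals $\mathbb E[\Delta]/n$. $\square$

*Proof of Theorem 1.* Condition on the values of $g$ outside $x$. Then $b=g(x)$ is uniform and independent of $f$. The prompt has the form $u_bw_fv$, where $u_b$ describes $x$ and $g$, $w_f$ is the table of $f$, and $v$ is the question. Let $\hat f(b)$ be the layer's answer. By Lemma 1 there are at most $2^{(d^2+d)p}=2^{-R}n^n$ distinct functions $\hat f$. Apply Lemma 2 and average over the conditioning. $\square$

## 4 One Lookup Already Takes Many Thought Steps

We now let the layer generate intermediate tokens. In the definition of Zubić et al. (2025), these are placed before the prompt, so the layer reads the prompt again at every step.

**Definition 2 (SSM with CoT).** Let $\phi_0(X)$ be the empty string. Obtain $\phi_r(X)$ from $\phi_{r-1}(X)$ by appending the token $\phi\big(\phi_{r-1}(X)\,X\big)$. The answer after $K\ge1$ CoT steps is a fixed function of $\phi_K(X)$.

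In the *$k$-iterated composition problem*, the prompt lists the entries $f(1),\dots,f(n)$ of a function $f:[n]\to[n]$. A final token asks for $f^{(k)}(x)$, the result of applying $f$ to $x$ a total of $k$ times. We only need $x=1$.

**Theorem 2.** *Let $n\ge5$, $k\ge2$ and $\ell=\lfloor(n-1)/2\rfloor$. If an SSM layer of dimension $d$ and precision $p$ solves $k$-iterated composition on $[n]$ with $K$ CoT steps, then*

$$
K(d^2+d)p\ \ge\ \ell\log\ell,
\qquad\text{and consequently}\qquad
K\ \ge\ \frac{\sqrt{n\log n}}{5\,dp}.
$$

The idea is to let the first entry of the table ask a question about the remaining entries.

*Proof of Theorem 2.* Choose disjoint sets $B,C\subseteq[2,n]$ of size $\ell$. Given $b\in B$ and $e\in C^B$, let $f$ send $1$ to $b$, agree with $e$ on $B$, and fix every other point. Then $f^{(k)}(1)=e(b)$. The prompt has the form $u_bw_ev$, where $u_b$ is the first entry, $w_e$ is the rest of the table, and $v$ is the question.

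We claim that, as $e$ varies, the list

$$
\big(\phi_r(u_bw_ev)\big)_{b\in B}
$$

takes at most $2^{r(d^2+d)p}$ values. This is clear for $r=0$. For the inductive step, consider all $e$ that share a list $(c_b)_{b\in B}$ after $r-1$ steps. Their next tokens are $\big(\phi(c_bu_bw_ev)\big)_{b\in B}$. Lemma 1, applied to the prefixes $c_bu_b$, leaves at most $2^{(d^2+d)p}$ possibilities for these. This proves the claim.

After $K$ steps, the list determines $e(b)$ for every $b$. The $\ell^\ell$ functions $e$ thus have distinct lists, which is the first inequality. Since $\ell\ge2$, we have $n\le2\ell+2\le3\ell\le\ell^3$. Hence

$$
2(Kdp)^2\ \ge\ K(d^2+d)p\ \ge\ \ell\log\ell\ \ge\ \tfrac19\,n\log n,
$$

which gives the second. $\square$

The argument tolerates errors. Draw $b$ and $e$ uniformly, and suppose the layer errs with probability at most $1/3$. The claim and Lemma 2 then give $K(d^2+d)p\ge\frac19\ell\log\ell$, so only the constant changes. This concerns the distribution just described, rather than uniformly random $f$.

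The argument also covers the convention in which generated tokens follow the prompt. There the states reached at the end of $w_e$ determine all later tokens. One application of the proof of Lemma 1 then gives $(d^2+d)p\ge\ell\log\ell$, whatever the value of $K$.

## 5 Rounding Does Not Remove the Need for Thought Steps

Rounded updates need not be affine, so Lemma 1 does not apply to them. In this section, $\boldsymbol h_t$ may be any function of $(\boldsymbol h_{t-1},\boldsymbol x_t,t)$, and $\boldsymbol y_t$ any function of $(\boldsymbol h_t,\boldsymbol x_t,t)$. We assume only that there are at most $2^{dp}$ states.

**Theorem 3.** *Let $2\le k\le n/2$. If such a layer solves $k$-iterated composition on $[n]$ with $K$ CoT steps, then*

$$
2Kdp\ \ge\ \lfloor k/2\rfloor\,\log\lfloor n/k\rfloor .
$$

We make the iteration compare two sequences, and then splice two runs together.

*Proof.* Put $q=\lfloor k/2\rfloor$ and choose disjoint sets $V_1,\dots,V_q\subseteq[q+2,n]$ of size $\lfloor n/k\rfloor$. They fit because $q+1$ and $q\lfloor n/k\rfloor$ are both at most $n/2$. For $a,b\in V_1\times\dots\times V_q$, define

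$$
f_{a,b}(i)=a_i,\qquad f_{a,b}(b_i)=i+1\qquad(i\in[q]),
$$

and let $f_{a,b}$ fix all other points. The orbit of $1$ runs $1,a_1,2,a_2,\dots$ and stops at the first $a_i$ that differs from $b_i$. If there is none, it stops at $q+1$ after $2q\le k$ moves. So $f_{a,b}^{(k)}(1)=q+1$ exactly when $a=b$.

In each CoT step, record the state after table entry $q$ and the state after the question. The record determines the generated tokens and has at most $2^{2Kdp}$ possible values. If the asserted inequality fails, then $f_{a,a}$ and $f_{b,b}$ have the same record for some $a\ne b$.

The table of $f_{a,b}$ agrees with that of $f_{a,a}$ through entry $q$, and with that of $f_{b,b}$ afterwards. Suppose the three runs have generated the same tokens before some step. In that step, the run on $f_{a,b}$ follows the run on $f_{a,a}$ through entry $q$. It is then in the same state as the run on $f_{b,b}$, follows that run to the end, and generates the same token. By induction it answers $q+1$, which is wrong. $\square$

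The original proof uses $k=\Theta(\sqrt{n/\log n})$. For that value, Theorem 3 gives $K=\Omega(\sqrt{n\log n}/(dp))$. For $k=\lfloor n/2\rfloor$ it gives $K=\Omega(n/(dp))$.

## 6 Related Work

**Composition in Sequence Models.** The two tasks, and the form $R/(3n\log n)$ of the error bound, are due to Peng et al. (2024). They also remark that their first bound is really about evaluating one function. The observation that a block of tokens acts on an SSM state as one affine map, described by $d^2+d$ numbers, is from the proof of Theorem 1 in Zubić et al. (2025). Lemma 1 is a version of it that stores images of states, so it needs no assumption on the precision of matrix products. The main simplification here is that this observation also yields their CoT theorem. Zubić et al. (2026) combine affine summaries with pointer chasing to treat several layers, and show that tokens generated after the input do not evade their bound.

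**Lookup Lower Bounds.** Retrieval is a familiar obstacle for models with small memory. Wen et al. (2024) prove retrieval lower bounds for recurrent networks. Arora et al. (2024) study repeated prompts and use the index problem to obtain lower bounds for gated convolutions. Lemma 2 is the sphere-covering count of coding theory, used in place of the entropy calculation of Peng et al.

**Pointer Chasing.** Mao et al. (2025) improved the bound of Yehudayoff (2020). Viola (2025) gave a short proof of a linear deterministic bound, and Fischer et al. (2025) proved a randomized bound of $\Omega(k\log(n/k))$ with no limit on rounds. The order of magnitude in Theorem 3 follows from the latter result and is not new. Our functions $f_{a,b}$ are essentially a special case of the chain of gadgets of Fischer et al. Their analysis invokes a lower bound for lopsided disjointness. The special case needs only the classical fooling-set argument for equality (see Kushilevitz and Nisan, 1997), which is written out above.

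## 7 Conclusion

A table acts on the state of an SSM layer as a single affine map. Each pass over it therefore conveys at most $(d^2+d)p$ bits, jointly over all questions asked about it. Comparing this with the number of tables proves both the error bound and the CoT bound of Zubić et al. (2025), the latter for every number of iterations $k\ge2$. Under rounding, the CoT bound follows from splicing two runs.
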